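# Spontaneous recall in heavily loaded neural networks with high order connections

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the zero temperature sequential dynamics of the Truncated model of Arenzon and de Almeida, a Hopfield network of $N$ neurons with a fourth order correction, storing $P=\alpha N$ independent unbiased patterns. Take their optimal weight and $C\le\alpha\le c(\log N)^{4/3}$, with $C$ large and $c$ small. We prove that, with high probability, all but a vanishing fraction of the $2^N$ initial states flow exactly to a stored pattern or its inverse, although at least $\binom P3$ spurious fixed points exist. One sweep already sets all but a small fraction of the neurons correctly. If $\alpha/(\log N)^{4/3}\to\infty$ and $P\le N^2$, the first sweep recalls nothing. The same holds for the dense associative memory of even order $k\ge4$, with $(\log N)^{k-2}$ in place of $(\log N)^{4/3}$. From a random cue of any fixed positive overlap, the optimal Truncated model retrieves, up to a small fraction of errors, for all large $\alpha$ with $P\le N^2/\log^5N$.

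## 1. INTRODUCTION

A Hopfield network [1] has many attractors besides the stored patterns [2], and a network started at random is expected to end in one of them. Arenzon and de Almeida [3] reported an exception. Their Truncated model adds to the Hopfield energy a fourth order term that couples different memories. In simulations they measured the difference $\mathcal M$ between the final overlaps reached from a pattern and from a random state, and found that it vanishes at *high* load. They attributed this to a disappearance of the spin glass states. They also proposed an optimal weight for the correction, estimated that it allows only $P=O(N)$, and left its basins of attraction and convergence time open.

Rigorous results on retrieval at extensive load generally start from a state correlated with a pattern. This is true of the energy barriers of Newman [4], the convergence theorems of Komlós and Paturi [5], and the error correction results [6] for dense memories [7,8]. Mixtures of patterns remain local minima in dense memories [9]. Macroscopic dynamical theories [10] follow overlaps of order one, so they cannot describe the selection of a pattern from a random state.

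The same difficulty arises in overcomplete tensor decomposition. Ge and Ma [11] control the landscape above the level of a random point, and ask for an analysis of the early stage of local search. The convergence theorem of [12] needs a start much better than random, and [13] proves slow convergence from a random start when $N^{3/2}\ll P\ll N^2$.

Here we follow the trajectory from a random state to its end. For the optimal weight and large loads, up to order $(\log N)^{4/3}$, we prove that the basins of the patterns fill the phase space. Spurious states still exist, but they attract almost nothing.

The mechanism has two parts. First, the mixed term pins the sum of the squared overlaps at a value where the pairwise crosstalk is switched off. Second, each large rescaled overlap $g=\sqrt N m$ then obeys $\dot g\approx\kappa g^3$, with $\kappa$ of order $\alpha^{-3/4}$ and time measured in sweeps. The largest initial $g$ is about $\sqrt{2\log P}$, so it diverges in a time of order $\alpha^{3/4}/\log N$. Amplification of the largest correlation is familiar for orthogonal tensors [14]. Here it must be established against the noise of more than $N$ patterns, and ties, which could lead to a mixture, must be excluded.

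Section 2 defines the models and states the results. Section 3 follows the first sweep until one pattern dominates. Section 4 treats retrieval and the optimal rule, and section 5 concludes.

## 2. THE MODELS

### 2.1 The Truncated and Monomial Models

The $\xi_i^\mu$, $i\le N$, $\mu\le P$, are independent uniform signs. The overlaps of a state $S\in\{\pm1\}^N$ are $m_\mu=N^{-1}\sum_i\xi_i^\mu S_i$. The *Truncated model* has energy

$$E=-\frac N2\sum_\mu m_\mu^2+\frac{N\varepsilon}2\sum_{\mu<\nu}m_\mu^2m_\nu^2,\qquad\varepsilon>0,\tag{1}$$

and its optimal weight is $\varepsilon_{opt}=1/(1+\alpha)$. The *monomial model*, or dense associative memory, has $E=-\frac N2\sum_\mu m_\mu^k$, with $k\ge4$ even and fixed.

We use the dynamics of the simulations in [3]. The sites $1,\dots,N$ are visited cyclically, and a spin is flipped if this strictly lowers $E$. One pass is a *sweep*. Every trajectory ends at a fixed point.

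Put $g_\mu=\sqrt N m_\mu$. Completing the square in (1) shows that lowering $E$ is the same as raising

$$\mathcal H=\sum_\mu g_\mu^k-\gamma z^2,\qquad z=\sum_\mu g_\mu^2-N/\varepsilon .\tag{2}$$

Here $\gamma=1$ and $k=4$ in the Truncated model, while $\gamma=0$ in the monomial model.

### 2.2 Results

Call the parameters *$\delta$-admissible* if

- Truncated model: $\alpha\ge\delta^{-2}$ and $|\varepsilon^{-1}-\alpha|\le\delta\sqrt\alpha$;
- monomial model: $\alpha\ge1$.

Thus $\varepsilon_{opt}$ is admissible whenever $\alpha\ge\delta^{-2}$. Let $\alpha_*=(\log N)^{4/3}$ in the Truncated model and $\alpha_*=(\log N)^{k-2}$ in the monomial model. The parameters $\alpha$ and $\varepsilon$ may depend on $N$. We write "whp" for "with probability tending to one", over the patterns and the initial state.

**Theorem 1.** *For every $\eta>0$ there is $\delta>0$ with the following property. Let the parameters be $\delta$-admissible, let $\alpha\le\delta\alpha_*$, and start from a uniformly random state. Then whp there are an index $\mu$ and a sign such that $\pm m_\mu\ge1-\eta$ at the end of the first sweep and at all later times. In the Truncated model with $\varepsilon=\varepsilon_{opt}$, the final state is exactly $\pm\xi^\mu$. In the monomial model, $\pm\xi^\mu$ is reached within two sweeps.*

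In the last two cases, Markov's inequality shows that for typical patterns the basins of the states $\pm\xi^\mu$ cover a fraction $1-o(1)$ of the cube.

**Theorem 2.** *Let $\alpha/\alpha_*\to\infty$ and $P\le N^2$, in either model and with any $\varepsilon>0$. From a uniformly random state, the maximum of $|m_\mu|$ over all patterns and over the first sweep tends to zero in probability.*

A *cue* of overlap $m_0\in(0,1]$ is a state whose spins agree with $\xi^1$ independently with probability $(1+m_0)/2$.

**Theorem 3.** *For every $\eta>0$ and $m_0\in(0,1]$ there is $\delta>0$ with the following property. In the Truncated model with $\delta$-admissible parameters and $P\le N^2/\log^5N$, started from a cue of overlap $m_0$, whp $m_1\ge1-\eta$ at the end of the first sweep and at all later times.*

**Proposition 4.** *For small enough $\delta$, $\delta$-admissible parameters and $\alpha\le\alpha_*$, either model has whp at least $\binom P3$ fixed points other than the $\pm\xi^\mu$.*

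### 2.3 Conventions and Static Estimates

Throughout, $N\le P\le N^2$, $L=\sqrt{2\log P}$ and $j=k-2$. Positive constants $c,C$, and those implied by $O$ and $\asymp$, depend only on $k$ and on the time horizon $T$ introduced below.

A variable $X$ is $s$-subgaussian if $\mathbb Ee^{X^2/s^2}\le2$. We use Azuma's inequality in the following form. If the increments of an adapted process are conditionally $s$-subgaussian, then its change over $r$ steps differs from the sum of the conditional means by at most $ts\sqrt r$, except with probability $2e^{-ct^2}$. We take $t=\log N$ or $t=CL$, so that the bound holds simultaneously for all time intervals and all patterns. Increments are set to zero at times when the hypothesis on them fails.

An $a\times b$ matrix $R$ of independent signs satisfies
$$\|a^{-1}R^{\mathsf T}R-I\|\le C\max(u,u^2),\qquad u=(\sqrt b+t)/\sqrt a,$$
except with probability $2e^{-t^2}$ [15, Theorem 4.6.1]. Let $J$ be the Hebb matrix, $J_{ii'}=N^{-1}\sum_\mu\xi_i^\mu\xi_{i'}^\mu$, with zero diagonal. For each fixed $\lambda\in(0,1]$, a union bound over sets $D$ of sites gives whp

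$$\|J_{DD}\|\le C\sqrt{\alpha\lambda\log(e/\lambda)}\qquad\text{for all }|D|\le\lambda N.\tag{3}$$

In particular, $\sum_\mu m_\mu^2=\alpha+S^{\mathsf T}JS/N=\alpha+O(\sqrt\alpha)$ in every state.

A union bound over sets $B$ of patterns gives whp $\sum_Bm_\mu^2\le(1+C\sqrt{|B|\log N/N})^2$ for all $B$ and all states. So the $s$-th largest $m_\mu^2$ is at most $2/s+C\log N/N$. For $P\le N^2/\log^5N$ it follows that, in every state:

- the $\lceil\sqrt N\rceil$ largest overlaps have $\sum m_\mu^2\le1+o(1)$;
- the others have $\sum m_\mu^4=o(1)$, and also $\sum|m_\mu|^3=o(1)$ if $\alpha=N^{o(1)}$.

Consequently, for every state and every $B$,

$$\sum_{\mu\in B}m_\mu^k\le\max_{\mu\in B}m_\mu^2+o(1).\tag{4}$$

## 3. THE FIRST SWEEP

### 3.1 The Equation of Motion

Put $x_i^\mu=\xi_i^\mu S_i(0)$. These are independent uniform signs, except that for a cue the $x_i^1$ have mean $m_0$. Time $n$ counts visited sites, and $a_n\in\{0,1\}$ indicates whether site $n$ is flipped. We fix $T<1$ and consider $n\le TN$.

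Let $\mathcal F_n$ be generated by $g(0)$ and the vectors $x_1,\dots,x_n\in\{\pm1\}^P$. It determines the trajectory of $g$ up to time $n$. A subscript $n$ on $\mathbb E$, $\mathbb P$ or Cov denotes conditioning on $\mathcal F_n$.

Write $x=x_{n+1}$ and $a=a_{n+1}$. Given $\mathcal F_n$, only the sum of the unvisited entries of each pattern is known. The coordinates $x^\mu$ are therefore independent, with means
$$b_\mu=\frac{\beta_\mu}{\sqrt N},\qquad\beta_\mu(n)=\frac{\sqrt N}{N-n}\sum_{i>n}x_i^\mu .$$
With $h=2/\sqrt N$ we have $\Delta g=-hax$, which we decompose as

$$\Delta g=\frac{A-2a\beta}N+\Delta M,\qquad A=-2\sqrt N\,\mathrm{Cov}_n(a,x).\tag{5}$$

Here $M(0)=0$, and $\Delta M$ is $-ha(x-b)$ minus its conditional mean.

**Lemma 1.** *Let $Z_\mu=1+\max_{n\le TN}(|\beta_\mu|+|M_\mu|)$. Whp, $\max_\mu Z_\mu\le CL$ and $\sum_\mu Z_\mu^{4k}\le CP$. For a cue, pattern 1 is omitted.*

*Proof.* The process $\beta$ is a martingale, with $\beta(0)=g(0)$ and $\Delta\beta=-\sqrt N(x-b)/(N-n-1)$. For a predictable vector $\lambda$, both $\lambda\cdot\Delta\beta$ and $\lambda\cdot\Delta M$ are conditionally $C|\lambda|/\sqrt N$-subgaussian.

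Suppose $Z_\mu\ge s\ge3$ for all $\mu$ in a set $B$. Then for each such $\mu$ one of $\pm\beta_\mu,\pm M_\mu$ reaches $s/3$. For each of the $4^{|B|}$ choices, stop every chosen martingale when it reaches $s/3$, and add them. The sum is $C\sqrt{|B|}$-subgaussian. So the event has probability at most $(Ce^{-cs^2})^{|B|}$.

Taking $|B|=1$ gives the first claim. A union bound over $B$ shows that whp, for every integer $s\le CL$, at most $CPe^{-cs^2}+\log^2N$ patterns have $Z_\mu\ge s$. This gives the second claim. ∎

The rest of this section concerns a uniformly random initial state. Fix a constant $K_0$ such that whp $\sum_\mu(20Z_\mu)^{4k}\le K_0P/2$. A set $B$ of patterns is *regular* at time $n$ if it omits at most two patterns and $\sum_B|g_\mu|^{4k}\le K_0P$. A *time* is regular if the set of all patterns is regular at that time.

### 3.2 The Response of the Overlaps

Let $d$ and $w$ be the changes in $\sum g_\mu^2$ and $\sum g_\mu^k$ that flipping site $n+1$ would cause. They are affine in $x$:

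$$U=(d,w)=\sum_\mu(e_\mu-x^\mu u_\mu),\qquad u_\mu=(2hg_\mu,W_\mu),\tag{6}$$

where
$$W_\mu=\tfrac12[(g_\mu+h)^k-(g_\mu-h)^k],\qquad e_\mu=\big(h^2,\ \tfrac12[(g_\mu+h)^k+(g_\mu-h)^k]-g_\mu^k\big).$$
The flip occurs exactly when $U$ lies in the convex set $\mathcal C=\{w>\gamma(d^2+2zd)\}$. Let $U_B$ be the sum (6) restricted to $B$.

**Lemma 2.** *There is $c_0>0$ such that whp the following holds for all $n\le\min(TN,c_0P)$ and all $B$ regular at time $n$. Given $\mathcal F_n$, the vector $U_B$ has mean $O(\sqrt\alpha)$, has covariance between $c\alpha I$ and $C\alpha I$, and is $C\sqrt\alpha$-subgaussian. On convex sets its law differs by $O(P^{-1/2})$ from the Gaussian law with the same mean and covariance.*

*Proof.* Regularity gives $\sum_B|u_\mu|^2\le C\alpha$. This bounds the covariance and the tails about the mean.

For the lower bound and the mean, we first fix $n$ and a deterministic sequence $a_1,\dots,a_n$. This makes the contributions of different patterns independent.

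Except with probability $2e^{-cP}$, each of the intervals $[1,2]$ and $[3,4]$ contains at least $cP$ of the $g_\mu$. Two vectors $u_\mu/h$, one from each group, are uniformly non-parallel. For small $c_0$, a union bound over the at most $2^{c_0P+1}$ sequences gives the lower bound on the covariance.

Let $\psi_\mu$ be one coordinate of $N(e_\mu-b_\mu u_\mu)$. It has mean zero, because a deterministic flip preserves the law of $g_\mu$. Also
$$|\psi_\mu|\le C(1+|\beta_\mu|)(1+|g_\mu|)^{k-1},$$
so $\mathbb E\psi_\mu^2\le C$. As in [16], the inequality $e^{t-t^2/2}\le1+t+t^2/2$ gives
$$\mathbb E\exp\Big(\pm\alpha^{-1/2}\sum_B\psi_\mu-\frac1{2\alpha}\sum_B\psi_\mu^2\Big)\le e^{CN}.$$
A union bound over all sequences and all sets $B$ omitting at most two patterns yields whp $|\sum_B\psi_\mu|\le\sqrt\alpha\,(CN+\alpha^{-1}\sum_B\psi_\mu^2)$. For regular $B$, Lemma 1 and the Cauchy–Schwarz inequality give $\sum_B\psi_\mu^2\le CP$. So the mean is $O(\sqrt\alpha)$.

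Finally, for independent centered planar vectors $X_\mu$ with total covariance $\Sigma$, the error of the Gaussian approximation on convex sets is at most $C\sum\mathbb E|\Sigma^{-1/2}X_\mu|^3$ [17]. Here this is $O(P^{-1/2})$. ∎

Define
$$\omega_0=\alpha^{\gamma/4},\qquad\omega=\omega_0+\gamma|z|,\qquad\Theta=\sqrt\alpha\,\omega_0,\qquad p=\mathbb P_n(a=1).$$

**Lemma 3.** *At every regular time covered by Lemma 2 there are $\kappa,\kappa'$, not depending on $\mu$, such that*

$$A_\mu=\kappa g_\mu^{k-1}+\kappa'g_\mu+O(\alpha^{-1/2}),\tag{7}$$

$$\kappa\asymp\frac1{\sqrt\alpha\,\omega},\qquad|\kappa'|\le\frac C{\sqrt\alpha},\qquad\frac c{\omega_0}\le p\le\frac{C\omega}{\omega_0^2}.\tag{8}$$

*Conditioning on two coordinates of $x$ changes $p$ by $O(P^{-1/4})$.*

*Proof.* Let $\Gamma$ be the Gaussian approximation of $U$. Its density $\varphi$ satisfies
$$c\alpha^{-1}e^{-C|v|^2/\alpha}\le\varphi(v)\le C\alpha^{-1}e^{-c|v|^2/\alpha}.$$
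The function $\Pi(v)=\mathbb P(\Gamma+v\in\mathcal C)$ has $|\nabla\Pi|\le C\alpha^{-1/2}$ and $|\nabla^2\Pi|\le C/\alpha$ everywhere.

Regularity implies $|u_\mu|^2\le C\alpha P^{-1/2}$ and $|e_\mu|+|b_\mu u_\mu|\le C\sqrt{\alpha/P}$. Omitting one or two patterns therefore changes the Gaussian approximation by $O(P^{-1/2})$ in total variation. By Lemma 2,
$$\mathbb P_n(a=1\mid x^\mu)=\Pi(-x^\mu u_\mu)+O(P^{-1/2}),$$
and likewise for two coordinates. This proves the last assertion. Taylor's formula gives (7), with $\kappa'=8\,\partial_1\Pi(0)$ and
$$\kappa=4k\,\partial_2\Pi(0)=4k\int\varphi\big(s,\gamma(s^2+2zs)\big)\,ds .$$

For $\gamma=0$, (8) is immediate. Let $\gamma=1$.

- On $|s|\le\sqrt\alpha/\omega$ we have $|s^2+2zs|\le3\sqrt\alpha$. This bounds $\kappa$ from below.
- With $t=|s+z|-|z|$ we have $|s^2+2zs|\ge|t|\max(|t|,|z|)$. This bounds $\kappa$ from above.
- The set $\mathcal C$ contains $\{|d|\le\alpha^{1/4},\ zd\le0,\ 2\sqrt\alpha\le w\le3\sqrt\alpha\}$ and is contained in $\{|z+d|\le|z|+\sqrt{w_+}\}$. This bounds $p$ on both sides. ∎

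*Proof of Theorem 2.* Fix $T<1$. Eventually $TN\le c_0P$, and the hypothesis says that $L^j/\Theta\to0$. While $|g_\mu|\le20Z_\mu$ for all $\mu$, the time is regular, and (7) and (8) give $A_\mu=o(Z_\mu)$ uniformly. Summing (5) then gives $|g_\mu|\le5Z_\mu$ at the next time.

By induction, $\max|g_\mu|\le CL$ up to time $TN$. The rest of the sweep changes an overlap by at most $2(1-T)+o(1)$, and $T$ is arbitrary. ∎

In sections 3.3–3.6 we assume the hypotheses of Theorem 1 and take $T=1/2$. Then $\alpha=N^{o(1)}$ and $\Theta L^{-j}\le C\sqrt\delta$.

### 3.3 The Feedback of the Mixed Term

**Lemma 4.** *In the Truncated model with $\delta$ small, at regular times covered by Lemma 2,*

$$\mathbb E_n\Delta(z^2)\le C\alpha^{1/4}-|z|,\qquad\qquad\mathbb E_n\Delta|z|\le-c\sqrt\alpha\quad\text{if }|z|\ge\sqrt\alpha .\tag{9}$$

*The second bound also holds if the patterns other than $\mu$ form a regular set, $|g_\mu|\le N^{1/4}$, and $|z|\ge C(\sqrt\alpha+|W_\mu|)$.*

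*Proof.* We always have $\Delta(z^2)=a(d^2+2zd)\le aw_+$. Apply Lemma 2 to the sets $\mathcal C\cap\{w>t\}$ for $t\le\sqrt\alpha\log N$, and the subgaussian tail for larger $t$. Since $|z+d|\le|z|+\sqrt{w_+}$ on $\mathcal C$, integration in $t$ gives $\mathbb E_n[aw_+]\le C\omega$.

Let $|z|\ge1$ and $s=\min(|z|,\sqrt\alpha)$. The event $\{w>0,\ -d\,\mathrm{sgn}\,z\in[s/2,s]\}$ has probability at least $cs/\sqrt\alpha$. On it the flip occurs and $\Delta(z^2)\le-s|z|/2$. Hence
$$\mathbb E_n\Delta(z^2)\le C\omega-c|z|s^2/\sqrt\alpha .$$
Since $\alpha$ is large, $s^2/\sqrt\alpha$ is large as soon as $|z|/\alpha^{1/4}$ is. This gives the first bound in (9). The second follows using $\Delta|z|\le\Delta(z^2)/(2|z|)$.

For the last assertion, pattern $\mu$ contributes $o(1)$ to $d$ and at most $2|W_\mu|+1$ to $w$. On the same event, defined for the other patterns, the flip still occurs and $\Delta(z^2)\le-|z|\sqrt\alpha/3$. This outweighs $\mathbb E_nw_+\le C\sqrt\alpha+2|W_\mu|$. ∎

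Let $n_1$ be the first time at which $|z|\le\sqrt\alpha$, with $n_1=0$ in the monomial model. In the Truncated model, whp $|z(0)|\le2\delta\sqrt\alpha N$. By (9) and Azuma's inequality, $|z|$ decreases by at least $c\sqrt\alpha\,r-C\sqrt{\alpha r}\log N$ over any $r$ consecutive regular steps with $|z|\ge\sqrt\alpha$. So, for as long as all times are regular:

- $n_1$ is reached within $C\delta N$ steps.
- At most $\sqrt N$ steps before $n_1$ have $|z|\le N^{1/3}$. Hence $\sum_{n<n_1}\kappa_n\le CN^{2/3}$.
- After $n_1$ we have $|z|\le N^{o(1)}$.

Now sum the first bound in (9) over an interval $I$ after $n_1$ with $|I|\ge\sqrt N$. The increments of $z^2$ lie in $[-z^2,w_+]$, so Azuma's inequality gives $\sum_I\omega\le C\omega_0|I|$. By (8) and Jensen's inequality,

$$\sum_{n\in I}\kappa_n\asymp|I|/\Theta,\qquad\sum_{n\in I}p_n\asymp|I|/\omega_0 .\tag{10}$$

In the monomial model, (10) follows directly from (8).

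### 3.4 The Instability

Let $\theta=1/(20k)$. Let $t_0\le\min(1/4,c_0/2)$ be a small constant, to be chosen before $\delta$. Let $\tau$ be the first time $n$ at which $n\ge t_0N$, or $n$ is not regular, or $\max|g_\mu|\ge N^\theta$. Define
$$X_\mu=g_\mu^{-j},\qquad\Lambda(n)=\frac jN\sum_{i<n}\kappa_i,\qquad\Delta\mathcal N_\mu=-jg_\mu^{1-k}\Delta M_\mu .$$

Suppose that $|g_\mu|\ge G\ge L/10$ throughout $[n,n']$, where $n'\le\tau$, and put $t=(n'-n)/N$. Taylor's formula with (5) and (7) gives

$$\big[X_\mu+\Lambda-\mathcal N_\mu\big]_n^{n'}=-\frac jN\sum_{n\le i<n'}\kappa_i'X_\mu(i)+O(LG^{1-k}t).\tag{11}$$

By Azuma's inequality, whp $|[\mathcal N_\mu]_n^{n'}|\le CLG^{1-k}\sqrt t$ for all such $\mu,G,n,n'$. Hence

$$\Big|\big[X_\mu+\Lambda\big]_n^{n'}\Big|\le C\big(G^{-j}t+LG^{1-k}\sqrt t\big).\tag{12}$$

For $G=L/10$ the right side is at most $\zeta L^{-j}$, where $\zeta=C\sqrt{t_0}$.

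Binomial tail estimates show that whp $\max|g_\mu(0)|=(1+o(1))L$, and that for fixed $\lambda<1$ at most $P^{1-\lambda^2}\log N$ patterns have $|g_\mu(0)|>\lambda L$.

Apply (12) to the initially largest overlap. It never falls to $L/10$. Since $X_\mu>0$, we get
$$\Lambda(\tau)\le(1+2\zeta)L^{-j}.$$
Next let $|g_\mu(0)|\le\lambda L$ with $\lambda\ge1/2$. Applying (12) to each excursion above $L/10$ gives $X_\mu\ge(\lambda^{-j}-1-3\zeta)L^{-j}$ up to time $\tau$. We use this for two values of $\lambda$.

*First, $\lambda=1/2$.* These patterns stay below $L$, so $|A_\mu|\le(\kappa L^j+C)|g_\mu|+C$. Since $N^{-1}\sum_{n<\tau}\kappa_nL^j\le1$, Gronwall's inequality in (5) gives $|g_\mu|\le10Z_\mu$ for small $t_0$. The other patterns number at most $N^{3/4+o(1)}$ and contribute $o(P)$ to $\sum|g_\mu|^{4k}$. So $\tau$ is regular.

*Second, $\lambda=1-2\zeta$.* These patterns stay below $\zeta^{-1/j}L$. We call the remaining patterns *candidates*. They are determined by $\mathcal F_0$, and there are at most $N^{5\zeta}$ of them.

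The bound on $\Lambda(\tau)$, together with section 3.3, gives
$$\tau\le C\delta N+\sqrt N+CN\Theta L^{-j}\le C\sqrt\delta N<t_0N$$
for small $\delta$. Therefore some candidate has $|g_\mu(\tau)|\ge N^\theta$. Also $\Lambda\le CN^{-1/3}$ up to time $\min(n_1,\tau)$. By (12), all $|g_\mu|$ are at most $2L$ until then, so $n_1<\tau$.

### 3.5 The Selection of a Single Pattern

We need a small ball estimate for martingales. The use of a supersolution for this purpose is in the spirit of [18].

**Lemma 5.** *Given $0<c_1\le1\le C_1$, there are $\rho<1$ and $c'>0$ with the following property. Let $\sigma_0\le\dots\le\sigma_{\ell_*}$ be bounded stopping times. Let $Y$ be a martingale from time $\sigma_0$, with increments at most $c'2^{-\ell_*}$ and predictable variation $\langle Y\rangle$. Let $\mathcal G$ be the event that $4^\ell[\langle Y\rangle]_{\sigma_\ell}^{\sigma_{\ell+1}}\in[c_1,C_1]$ for all $\ell<\ell_*$. Then*
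$$\mathbb P\big(\mathcal G,\ |Y(\sigma_{\ell_*})|\le R2^{-\ell_*}\mid\mathcal F_{\sigma_0}\big)\le(1+R^2)\rho^{\ell_*}.$$

*Proof.* Let $\Phi(y,s)=s^{-1/10}(1+y^2/s)^{-1}$ and $s_0=10C_1$. With $t=s/(s+y^2)$,
$$\tfrac12\Phi_{yy}-5\Phi_s=\big(8t-4t^2-\tfrac92\big)\frac\Phi s\le-\frac\Phi{2s}.$$
For $s\ge1$, all derivatives of $\Phi$ up to order three are $O(\Phi)$. So for small $c'$ the process
$$\Phi\big(2^\ell Y(n),\ s_0-5\cdot4^\ell[\langle Y\rangle]_{\sigma_\ell}^n\big)$$
is a supermartingale from $\sigma_\ell$ until its second argument falls below $s_0/2$.

If the $\ell$-th condition in $\mathcal G$ holds, the second argument at $\sigma_{\ell+1}$ lies in $[s_0/2,s_0-5c_1]$. For such $s$ we have $\Phi(2y,s_0)\le\rho\,\Phi(y,s)$, where $\rho=(1-5c_1/s_0)^{1/10}$. Iterating gives
$$\mathbb E\big[1_{\mathcal G}\,\Phi(2^{\ell_*}Y(\sigma_{\ell_*}),s_0)\mid\mathcal F_{\sigma_0}\big]\le\rho^{\ell_*}s_0^{-1/10},$$
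and Markov's inequality finishes the proof. ∎

We claim that whp only one pattern has $|g_\mu(\tau)|\ge N^{\theta/2}$. Set
$$G_0=N^{\theta/8},\quad r=\frac{3k-4}2,\quad G_\ell=2^{\ell/r}G_0,\quad\ell_*=\lfloor\tfrac12\log_2G_0\rfloor,\quad v=\alpha^{1/4}G_0^{-r}.$$
Fix two candidates $\mu\ne\nu$. Let $\sigma_\ell$ be the minimum of $\tau$ and the first time at which $|g_\mu|\ge G_\ell$. Then $\sigma_0>n_1$. Suppose that both patterns are at least $N^{\theta/2}$ in modulus at time $\tau$. Then $X_\mu(\tau)$ and $X_\nu(\tau)$ are at most $G_0^{-4j}\le v/G_0$.

*The two trajectories are close.* For $G=G_0/2$ and $t\le C\Theta G_0^{-j}$, the right side of (12) is $N^{o(1)}v$, which is $o(G_{\ell_*}^{-j})$.

Apply (12) to $\mu$, forward from $\sigma_0$. It shows that $|g_\mu|$ does not fall to $G_0/2$. Since $X_\mu>0$, (10) then forces $\tau-\sigma_0\le CN\Theta G_0^{-j}$.

Now apply (12) to both patterns, backward from $\tau$. On $[\sigma_0,\tau]$, both $X_\mu(n)$ and $X_\nu(n)$ equal $[\Lambda]_n^\tau+O(N^{o(1)}v)$. It follows that $|g_\mu|\asymp|g_\nu|\asymp G_\ell$ on $[\sigma_\ell,\sigma_{\ell+1}]$, and that both stay above $cG_\ell$ after $\sigma_\ell$. The clock $\Lambda$ advances by an amount $\asymp G_\ell^{-j}$ on this interval, which is therefore longer than $\sqrt N$. By (10),
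$$\sigma_{\ell+1}-\sigma_\ell\asymp\tau-\sigma_\ell\asymp N\Theta G_\ell^{-j}\qquad(\ell\le\ell_*).$$

*A tie forces a martingale to be small.* Define
$$Y(n)=v^{-1}\Big(X_\mu(\sigma_0)-X_\nu(\sigma_0)+[\mathcal N_\mu-\mathcal N_\nu]_{\sigma_0}^n\Big),$$
stopped if $|g_\mu|$ or $|g_\nu|$ is below $G_0/2$. Its increments are $o(2^{-\ell_*})$.

Subtracting the two equations (11) gives $|Y(\tau)|\le N^{o(1)}/G_0$. The bound on $\mathcal N$ at level $cG_{\ell_*}$ gives $|Y(\tau)-Y(\sigma_{\ell_*})|\le N^{o(1)}2^{-\ell_*}$. Hence $|Y(\sigma_{\ell_*})|\le N^{o(1)}2^{-\ell_*}$.

By the last assertion of Lemma 3, $\mathbb E_n(\Delta Y)^2\asymp p_nG_\ell^{2-2k}/(Nv^2)$ on the $\ell$-th interval. By (10), the variation over that interval is
$$\asymp v^{-2}G_\ell^{2-2k-j}\,\Theta/\omega_0=4^{-\ell}.$$

Thus, outside the exceptional events already discarded, a tie implies the event of Lemma 5 with $R=N^{o(1)}$. Given $\mathcal F_0$, that event has probability at most $N^{-c_2}$, where $c_2>0$ does not depend on $t_0$ or $\delta$. We choose $t_0$ so that $10\zeta<c_2$. A union bound over pairs of candidates proves the claim.

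### 3.6 The Selected Pattern Becomes Dominant

Label the selected pattern 1, choose its sign so that $g_1>0$, and write $W=W_1\asymp g_1^{k-1}/\sqrt N$. This choice is $\mathcal F_\tau$-measurable, and all concentration estimates below hold simultaneously for every label and sign.

Let $\sigma$ be the first time after $\tau$ at which $W\ge N^{\theta/20}$. Before $\sigma$ we have $g_1\le N^{1/5}$. Consider times before $\sigma$ in the window $[\tau,\tau+N^{1-3j\theta/4}]$, for as long as
$$g_1\ge N^\theta/2\qquad\text{and}\qquad1+|g_\nu|\le\tfrac32(1+|g_\nu(\tau)|)\quad\text{for all }\nu\ne1.$$
At these times the patterns $\nu\ne1$ form a regular set. Lemma 4 and Azuma's inequality give $\gamma|z|\le N^{\theta/20+o(1)}$.

Repeat the proof of Lemma 3 conditionally on $x^1$, with $\Pi$ built from the patterns $\nu\ne1$. The bound on $\nabla\Pi$ gives $|A_\nu|\le C(1+|g_\nu|)^{k-1}$. The terms $\beta$ and $M$ in (5) contribute $o(1)$ over the window. Since $|g_\nu(\tau)|\le N^{\theta/2}$, each $g_\nu$ changes by $o(1+|g_\nu(\tau)|)$. So the second condition never fails.

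For the selected pattern,
$$A_1=\sqrt N(1-b_1^2)\big[\Pi(e_1+u_1)-\Pi(e_1-u_1)\big]+O(1).$$
The first coordinates of the two arguments contribute $O(g_1)$. Their second coordinates are at least $W$ and at most $0$, respectively. The function $\Pi(0,\cdot)$ is increasing, and on $[0,1]$ its derivative is at least $c/(\sqrt\alpha\,\omega)$, as in Lemma 3. Hence
$$A_1\ge N^{-\theta/20-o(1)}\min(g_1^{k-1},\sqrt N)-Cg_1\ge N^{0.9j\theta}g_1 .$$
So the first condition never fails, and $g_1$ doubles every $CN^{1-0.9j\theta}$ steps. Thus $\sigma$ falls within the window. We have shown that whp, at a stopping time $\sigma\le C\sqrt\delta N$,

$$W\ge N^{\theta/20},\qquad\gamma|z|\le N^{\theta/10},\qquad\sum_{\nu\ne1}|g_\nu|^{4k}\le K_0P.\tag{13}$$

## 4. RETRIEVAL AND THE OPTIMAL LEARNING RULE

### 4.1 Retrieval of a Dominant Pattern

We now treat a cue and a random state together, putting $m_0=0$ for the latter.

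**Lemma 6.** *For every small $\eta>0$ there is $\delta_1>0$ with the following property. Let the parameters be $\delta_1$-admissible, with $P\le N^2/\log^5N$. Suppose that whp, at a stopping time $\sigma\le\delta_1N$,*

$$g_1\ge(1-\delta_1)m_0\sqrt N,\quad W\ge\alpha\log^4N,\quad\gamma|z|\le\delta_1\sqrt{\alpha N}\,g_1,\quad\sum_{\nu\ne1}|g_\nu|^{4k}\le CP.\tag{14}$$

*Then whp, at some time in the first sweep, $m_1\ge1-3\eta$ and $\gamma|z|\le\eta N$.*

*Proof.* Take $T=1-\eta$. The decision $a^*=(1-x^1)/2$ aligns the visited spin with pattern 1. Call a step a *mistake* if $a\ne a^*$, and let $q_n$ be its conditional probability. Put
$$F_n=\sum_{\sigma\le i<n}q_i,\qquad s_n=\sqrt Ng_1(\sigma)+(1-m_0)(n-\sigma).$$
Then $(1-\delta_1)(n-\sigma)\le s_n\le2N$ and $s_n\ge\sqrt N$.

We prove by induction that $F_n\le qs_n$ for $\sigma\le n\le TN$. Here $q$ is a small constant, chosen after $\eta$ and before $\delta_1$. Assume the bound up to time $n$. Concentration of the numbers of mistakes and of sites with $a^*=1$ gives
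$$\sqrt Ng_1(n)=s_n-2F_n+o(s_n)\ge(1-3q)s_n .$$

*The other patterns.* A prime will denote omission of pattern 1. Since $a^*$ is conditionally independent of $x'$, Bessel's inequality gives
$$|A'(i)|=2\sqrt N\,|\mathrm{Cov}_i(a-a^*,x')|\le2\sqrt{Nq_i}.$$
By (5) and the Cauchy–Schwarz inequality, $g'(n)=y+V$, where $|y_\nu|\le|g_\nu(\sigma)|+4Z_\nu$ and $|V|\le4\sqrt q\,g_1(n)$.

It follows that $\tilde w=w+x^1W$ has conditional variance at most
$$C\big(P+|V|^{2k-2}\big)/N\le C\alpha+Cq^3W^2 .$$
Its conditional mean is at most $C(g_1^{k-2}+P+L|V|^{k-1})/N=o(W)$ in modulus. Hence $\mathbb P_n(|\tilde w|>W/2)\le Cq^3$.

In the monomial model this gives $q_n\le Cq^3$, which closes the induction. The next two steps close it in the Truncated model.

*The mean of $d$.* Pattern 1 contributes at most 5 to $|d|$. The other patterns contribute a conditional mean $\bar d=4(P-1-g'\cdot\beta')/N$, where
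$$g'=\frac1{\sqrt N}\sum_{i\le n}(1-2a_i)x_i'+\frac{N-n}N\beta' .$$
We have $1-2a_i=x_i^1$ outside a set $D$ of at most $\sigma+F_n+o(N)$ sites. Bernstein's inequality gives $\frac{N-n}N|\beta'|^2=P+O(\sqrt P\log N)$.

Given $\beta'(n)$ and the $x_i^1$, the variables $\chi_i=x_i^1\,x_i'\cdot\beta'/|\beta'|$, $i\le n$, are independent and centered, with tails at most $2e^{-t^2/2}$. Let $K=\sqrt{3\log(1/q)}$. Whp, for all $n$, we have $\sum_i\chi_i=o(N)$ and $\sum_i(|\chi_i|-K)_+\le3q^{3/2}N$. So $\sum_D|\chi_i|\le K|D|+3q^{3/2}N$, and

$$|\bar d|\le C\sqrt\alpha\,\big(KF_n/N+K\delta_1+q^{3/2}\big)\le\sqrt\alpha .\tag{15}$$

By (3), the conditional variance of $d$ given $x^1$ is $\asymp\alpha$. Its summands are bounded and $\alpha$ is large. So, given $x^1$, the variable $d$ is $C\sqrt\alpha$-subgaussian, and by the Berry–Esseen theorem it exceeds $\sqrt\alpha$ in either direction with probability at least $c$.

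*Mistakes reduce $|z|$.* Call a step *good* if $|\tilde w|\le W/2$ and $|d|\le\sqrt\alpha\log N$. A step fails to be good with probability at most $Cq^3$. On a good mistake we have $(a-a^*)(d^2+2zd)\le-W/2$ and $d^2\le W/4$. Therefore
$$(a-a^*)zd\le-W/8 .$$
There are two cases.

- If $|z|\le W/\sqrt\alpha$, every good mistake has $|d|\ge\sqrt\alpha/8$.
- If $|z|>W/\sqrt\alpha$, every good step with $x^1=1$ and $-d\,\mathrm{sgn}\,z\ge\sqrt\alpha$ is a mistake. Such a step has probability at least $c$, so $q_n\ge c$.

In both cases $\mathbb E_n[\,|d|\,;\text{good mistake}]\ge c\sqrt\alpha\,q_n-C\sqrt\alpha\,q^3$.

Let $f(z)=(z^2+\alpha\log^2N)^{1/2}$. A good mistake requires $|z|\ge\sqrt\alpha\log^3N/8$, so it satisfies $(a-a^*)f'(z)d\le-|d|/2$. Taylor's formula gives
$$\Delta f\le f'(z)a^*d+f'(z)(a-a^*)d+\frac{d^2}{2\sqrt\alpha\log N}.$$
The first term has mean at most $|\bar d|+5$. Steps that are not good contribute at most $C\sqrt\alpha\,q^{3/2}$ to the mean of the second. With (15),
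$$\mathbb E_n\Delta f\le C\sqrt\alpha\,\big(KF_n/N+K\delta_1+q^{3/2}\big)-c\sqrt\alpha\,q_n .$$

Sum from $\sigma$, using $f\ge0$, $f(z(\sigma))\le2\delta_1\sqrt\alpha\,s_\sigma$ and Azuma's inequality. For $n'\le n+1$ we get
$$F_{n'}\le\frac{CK}N\sum_{\sigma\le i<n'}F_i+C(K\delta_1+q^{3/2})s_{n'} .$$
Gronwall's inequality gives $F_{n+1}\le Ce^{CK}(K\delta_1+q^{3/2})s_{n+1}$. Since $e^{CK}q^{1/2}\to0$ as $q\to0$, we can choose $q$ and then $\delta_1$ so that this is at most $qs_{n+1}$. The induction is complete.

*Conclusion.* For $(1-2\eta)N\le n\le(1-\eta)N$ we have $m_1\ge(1-3q)s_n/N\ge1-3\eta$. In the Truncated model $F_n\le2qN$, so for small $q$ the second case above cannot hold at all these times. At one of them, $|z|\le W/\sqrt\alpha\le C\delta_1N\le\eta N$. ∎

*Proof of Theorem 3 and of the first assertion of Theorem 1.* For a random state and small $\delta$, (14) follows from (13). For a cue, take $\sigma=0$. Whp $m_1=m_0+o(1)$, $W\ge m_0^3N$ and $|z|\le3\delta\sqrt\alpha N$. With Lemma 1, this gives (14) when $\delta\le\delta_1m_0/6$.

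At the time supplied by Lemma 6 we have $\mathcal H\ge(1-4k\eta)N^{k/2}$. Since $\mathcal H$ never decreases, (4) gives $\max_\mu m_\mu^2\ge1-5k\eta$ from then on. By section 2.3, no two overlaps exceed $0.8$ in modulus at once. A flip changes an overlap by $2/N$, so $m_1\ge1-5k\eta$ at all later times. It remains to rename $\eta$. ∎

### 4.2 Exact Recall

Let $\alpha\le\alpha_*$, and let $m_1\ge1-\eta$ with $\eta$ small. By section 2.3, $\sum_{\nu\ne1}|m_\nu|^3\le(2\eta)^{3/2}+o(1)$. So flipping site $i$ changes $\sum g_\mu^k$ by

$$w_i=2kN^{k/2-1}\big(-\xi_i^1S_i+O(\eta)\big).\tag{16}$$

In the monomial model, the second sweep therefore flips exactly the wrong spins.

For the Truncated model we need one more static estimate. Let $S^*$ be a pattern, or the sign of a sum of three patterns. Let $I$ consist of the first $\lfloor\lambda N\rfloor$ sites, with $\lambda\le1/2$ fixed. Condition on the patterns that define $S^*$ and on all pattern entries outside $I$. Up to terms of modulus at most 3, the entries of $J_{II^c}S^*_{I^c}$ are then independent weighted sums of signs, with variance $\asymp\alpha$. For large $\alpha$, Khintchine's inequality and concentration give whp, for all such $S^*$,

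$$\|J_{II^c}S^*_{I^c}\|_1\ge c\sqrt\alpha\,|I|,\qquad|S_I^*\cdot J_{II^c}S^*_{I^c}|\le4|I|.\tag{17}$$

Taking $\lambda$ small and using (3) for $J_{II}$, we obtain $\|J\xi^\mu\|_1\ge c\sqrt\alpha N$ for all $\mu$.

Now let $\varepsilon=\varepsilon_{opt}$, so that $z=S^{\mathsf T}JS-N$. Flipping site $i$ changes $z$ by $d_i=-4S_i(JS)_i$. By the inequalities of Hoeffding and Bernstein, whp $\|J\xi^\mu\|_\infty\le N^{o(1)}$ and $|z(\xi^\mu)|\le N^{1/2+o(1)}$ for all $\mu$.

Let $S$ be a fixed point with $m_1\ge1-\eta$, and suppose that the set $D$ of wrong sites is nonempty. By (16), $d_i^2+2zd_i$ is at least $4N$ on $D$ and at least $-12N$ everywhere. We derive incompatible bounds on $|z|$.

*Upper bound.* We have $(zd_i)_-\le6N+d_i^2/2$ and $\sum_id_i=-4(z+N)$. Hence
$$|z|\sum_i|d_i|\le-4z(z+N)+12N^2+\sum_id_i^2\le14N^2 .$$
For small $\eta$,
$$\|JS\|_1\ge\|J\xi^1\|_1-2\|J\|\sqrt{N|D|}\ge c\sqrt\alpha N .$$
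Therefore $|z|\le CN/\sqrt\alpha$.

*Lower bound.* Let $v=(\xi^1-S)/2$, which is supported on $D$. From $JS=J\xi^1-2Jv$ we get $\sum_Dd_i^2\le N^{o(1)}|D|$. Summing the stability condition over $D$, and expanding $z(\xi^1)$, gives

$$2z\sum_Dd_i\ge3N|D|,\qquad\sum_Dd_i=z(\xi^1)-z-4v^{\mathsf T}Jv.\tag{18}$$

Suppose $|D|\le N^{1/4}$. Since $|\sum_Dd_i|\le N^{o(1)}|D|$, the identity in (18) gives $|z|\le N^{1/2+o(1)}$. This contradicts the inequality in (18).

So $|D|>N^{1/4}$. Then $z\,(z(\xi^1)-z)\le z(\xi^1)^2/4=o(N|D|)$, and (18) forces $4|z|\,|v^{\mathsf T}Jv|\ge N|D|$. By (3),
$$|z|\ge\frac{cN}{\sqrt{\alpha\eta\log(e/\eta)}} .$$

The constants in this subsection do not depend on $\eta$. For small $\eta$ the two bounds contradict each other. Hence $S=\xi^1$, and Theorem 1 is proved. ∎

### 4.3 The Spurious States

*Proof of Proposition 4.* Let $S^*=\mathrm{sgn}(\xi^1+\xi^2+\xi^3)$. Whp, simultaneously for all triples, its three defining overlaps are $\frac12+o(1)$ and all its other overlaps are $o(1)$.

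Consider a state at distance $\lfloor\lambda N\rfloor$ from $S^*$. Each flipped site lowers $m_1+m_2+m_3$ by at least $2/N$, and the other overlaps are at most $2\lambda+o(1)$ in modulus. By (4), for a small fixed $\lambda$ every such state has
$$\mathcal H/N^{k/2}\le3\cdot2^{-k}-c\lambda .$$

We exhibit a better state inside this sphere. In the monomial model, $S^*$ itself is one.

In the Truncated model, $|z(S^*)|\le2\delta\sqrt\alpha N$. Take $|I|=\lfloor\lambda'N\rfloor$, with $\lambda'$ fixed and much smaller than $\lambda$. By (17) and (3), resetting $S_I$ to $\pm\mathrm{sgn}(J_{II^c}S^*_{I^c})$ moves $z$ by at least $c\lambda'\sqrt\alpha N$, in either direction as we choose. For small $\delta$ this changes the sign of $z$. A single flip moves $z$ by at most $4\|J\|\sqrt N=o(N)$. So some intermediate state has $z=o(N)$, and there $\mathcal H/N^2\ge3/16-C\lambda'$.

The maximum of $\mathcal H$ over the ball is therefore attained in its interior, at a fixed point. The balls of different triples are disjoint, and they contain no $\pm\xi^\mu$. ∎

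## 5. CONCLUSIONS

With the optimal weight, at every sufficiently large fixed load and up to loads of order $(\log N)^{4/3}$, almost every state of the Truncated model flows to a memory. In this range the quantity $\mathcal M$ of [3] tends to zero: Theorem 1 covers the random start, and Theorem 3 with section 4.2 covers the start at a pattern. The cause is an instability of the largest microscopic overlaps, which selects one pattern and so avoids the spurious states that are still present. The feedback of the mixed term also sustains approximate retrieval from cues up to $N^2/\log^5N$ patterns, well beyond the linear limit estimated in [3].

Several questions remain open. Our constants are not explicit, and the theorems require small $\varepsilon$, so they do not cover the value $\varepsilon=0.5$ simulated in [3]. Theorem 2 concerns only the first sweep, and later sweeps may extend spontaneous recall to higher loads. We have not bounded the number of sweeps that the Truncated model needs to remove its last errors. We do not claim that the range of Theorem 3 is optimal.
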